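# A GAP THEOREM FOR THE CONVERGENCE RATE OF SEMIDEFINITE BOUNDS ON THE HYPERCUBE AND RELATED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the semidefinite hierarchies of Putinar and Schmüdgen type converge for one given polynomial $p$. Assume that the feasible set is the closure of its interior and that the quadratic module is Archimedean, as for the hypercube. We show that the error at order $r$ either decays at least exponentially, or exceeds $r^{-N}$ for all large $r$, where $N$ depends only on the constraints and the degree of $p$. The first case occurs exactly when $p$ minus its minimum has a power series certificate at every minimizer. If the active constraints have independent gradients, the error in the second case is $r^{-\alpha+o(1)}$ for some exponent $\alpha$. On $[0,1]^4$ every rational $\alpha\ge4$ occurs, and on $[0,1]^3$ convergence can be exponential without being finite. The main tool is a closedness theorem for quadratic modules of formal power series.

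**Key words.** Positivstellensatz, sum of squares, convergence rate, local-global principle, Artin approximation, semidefinite programming.

**AMS subject classifications.** 90C23, 90C22, 14P10, 13J30, 41A10

**1. Introduction.** We consider the problem of computing

$$p_{\min,S}:=\min\{p(x)\mid x\in S\},\qquad S:=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_s(x)\ge0\},\tag{1.1}$$

where $p$ is a polynomial, the $g_j$ are nonzero polynomials, and $S$ is compact and nonempty. The guiding example is the hypercube $Q=[0,1]^n$.

Lasserre [13] showed how to approximate $p_{\min,S}$ by semidefinite programs of increasing order $r$. De Klerk and Laurent [10] proved that on $Q$ the bounds of Schmüdgen type have error $O(1/r)$, and asked for explicit estimates for those of Putinar type. The work that followed, including [14, 4, 11], has led to the optimal worst-case order $r^{-4}$, announced in [6].

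The worst case says little about a given problem. Generic problems are solved exactly at some finite order [16], while particular degenerate ones have errors of order $r^{-4}$ or $r^{-6}$ [6]. One may ask what else can happen. Can the error behave like $e^{-\sqrt r}$ or $r^{-\log r}$, or oscillate between two powers of $r$? Which property of $p$ decides the rate? We show that on the hypercube none of these behaviors occurs, and that the rate is governed by local properties of $p$.

The rest of this section reviews earlier results, states ours, and collects some facts from approximation theory. Section 2 deals with certificates in power series. Section 3 proves the gap between polynomial and exponential rates, and Section 4 proves that a polynomial rate has an exponent. Section 5 treats the hypercube, first for quadratic polynomials and then in higher degree.

**Some notation.** For $F\in\mathbb C^\nu$ we write $F\cdot F=\sum_iF_i^2$, and $|F|$ is the Euclidean norm. For a vector valued function, $\|F\|_X:=\sup_X|F|$. The ideal of polynomials vanishing at $z\in\mathbb R^n$ is $\mathfrak m_z$. The letters $C,c$ denote positive constants that may change from line to line and do not depend on the order or scale under consideration.

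**1.1. Certificates and the associated bounds.** Put $g_0:=1$ and

$$M_r(g):=\Big\{\sum_{j=0}^s\sigma_jg_j\ \Big|\ \sigma_j\text{ is a sum of squares},\ \deg(\sigma_jg_j)\le r\Big\}.$$

This cone is closed when $S$ has an interior point [15, Lemma 4.1.4]. The quadratic module $M(g):=\bigcup_rM_r(g)$ is *Archimedean* if it contains $R^2-|x|^2$ for some $R$. The error of the bound of order $r$ is

$$\varepsilon_r(p):=p_{\min,S}-\sup\{t\mid p-t\in M_r(g)\}.\tag{1.2}$$

It is nonnegative and nonincreasing in $r$.

**THEOREM 1.1** (Putinar [18], Schmüdgen [20]). *If $M(g)$ is Archimedean, it contains every polynomial that is positive on $S$. If $S$ is compact, the products of distinct $g_j$ generate an Archimedean quadratic module.*

The bounds of Schmüdgen type arise by replacing the list $g$ with the list of these products. Hence (1.2) covers both hierarchies.

We call $g$ *regular* if $M(g)$ is Archimedean and contains polynomials $q_1,\dots,q_t$ such that $S=\{q_1\ge0,\dots,q_t\ge0\}$ and, at each point of $S$, the vanishing $q_i$ have linearly independent gradients. In that case $S$ is the closure of its interior.

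On $Q$ we use the two hierarchies of [10]. The *Putinar hierarchy* has $g_i=x_i-x_i^2$. The *Schmüdgen hierarchy* uses all products of distinct members of $x_1,1-x_1,\dots,x_n,1-x_n$. Both are regular, with $q_i=x_i-x_i^2$.

A *local certificate* for a polynomial $f$ at $z$ is an identity

$$f=\sum_{j=0}^sg_j\,F_j\cdot F_j,\tag{1.3}$$

where each $F_j$ is a finite vector of formal power series in $\mathbb R[[x-z]]$.

**1.2. Error analysis for a given polynomial.** For Archimedean modules the error is bounded by a negative power of $r$ [3]. The sharp form of this statement was announced recently, with formally verified proofs.

**THEOREM 1.2** (Blomenhofer et al. [6]). *If $M(g)$ is Archimedean, then $\varepsilon_r(p)=O((\log r)^4/r^2)$. If moreover the active $g_j$ have independent gradients at every point of $S$, then $\varepsilon_r(p)=O(r^{-4})$. Both orders are attained for suitable $g$ and $p$.*

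The second bound extends to regular $g$: apply it to $q_1,\dots,q_t,R^2-|x|^2$ with $R$ large. At the other extreme, finite convergence is usually derived from a local-global principle.

**THEOREM 1.3** (Scheiderer [19, Corollary 3.17]). *Let $g$ be the list of products defining a hierarchy of Schmüdgen type on a compact set $S$. Let $f\ge0$ on $S$ have finitely many zeros in $S$, and a local certificate at each of them. Then $f\in M(g)$.*

Versions for infinite zero sets need further hypotheses [7]. Our main result shows what local certificates mean for an arbitrary set of minimizers: they are equivalent to exponential convergence, and without them convergence is at best polynomial.

**THEOREM 1.4.** *Assume that $M(g)$ is Archimedean and that $S$ is the closure of its interior. For every $m$ there are integers $k$ and $N$, depending only on $g$ and $m$, such that the following are equivalent for every polynomial $p$ of degree at most $m$.*

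- (i) *There is $c>0$ such that $\varepsilon_r(p)\le e^{-cr}$ for all large $r$.*
- (ii) *$\varepsilon_r(p)\le r^{-N}$ for infinitely many $r$.*
- (iii) *$p-p_{\min,S}\in M(g)+\mathfrak m_z^k$ for every minimizer $z$.*
- (iv) *$p-p_{\min,S}$ has a local certificate at every minimizer.*

Thus a sufficiently fast polynomial rate, even along a subsequence, forces an exponential rate. We mention three further consequences, under the same assumptions.

- By (iii), the polynomials of degree at most $m$ satisfying (i) form a semi-algebraic set.
- Condition (iv) holds if $p-p_{\min,S}$ is a sum of squares of smooth functions near each minimizer. By the Morse–Bott lemma, this covers any manifold of minimizers in the interior of $S$ whose normal Hessian is positive definite.
- For a hierarchy of Schmüdgen type and finitely many minimizers, Theorem 1.3 leaves only two possibilities: finite convergence, or $\varepsilon_r(p)>r^{-N}$ for all large $r$.

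Our second result describes the slow case.

**THEOREM 1.5.** *Let $g$ be regular, and let $p$ violate the conditions of Theorem 1.4. Then there is a real number $\alpha(p)\le N$ such that*

$$\varepsilon_r(p)=r^{-\alpha(p)+o(1)}\qquad(r\to\infty).$$

Theorem 4.3 gives a local formula for $\alpha(p)$. Theorem 1.2 gives $\alpha(p)\ge4$, and this is our only use of it. Finally we exhibit the different behaviors on the hypercube.

**THEOREM 1.6.** *Let $S=Q$. Statements* (i)–(iii) *hold for both the Putinar and the Schmüdgen hierarchy.*

- (i) *If $p$ is quadratic, then either the error decays at least exponentially or $\alpha(p)=4$.*
- (ii) *For $n=4$, every rational number $\alpha\ge4$ equals $\alpha(p)$ for some $p$.*
- (iii) *For $n=3$, some quartic $p$ satisfies $e^{-Cr}\le\varepsilon_r(p)\le e^{-cr}$ for all large $r$.*
- (iv) *For $n=3$ and the Putinar hierarchy, some $p$ satisfies $\varepsilon_r(p)>0$ for all $r$ and $\varepsilon_r(p)^{1/r}\to0$.*

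| | Earlier general results | This paper |
|---|---|---|
| Local certificates at all minimizers | $O(r^{-4})$, and finite convergence under further hypotheses | $O(e^{-cr})$, sharp for some $p$ |
| Some minimizer has no local certificate | $O(r^{-4})$, and no finite convergence | $r^{-\alpha(p)+o(1)}$ with $4\le\alpha(p)\le N$ |

TABLE 1.1. *The error for a given polynomial on the hypercube.*

Several ingredients have predecessors. Bach and Rudi [2] truncate smooth sums of squares to obtain exponential bounds for trigonometric polynomials under local optimality conditions. Zhao and Gan [23] truncate analytic certificates to obtain worst-case degree bounds. Stengle [21] and Baldi and Slot [4] use Markov's inequality to prove lower bounds for specific polynomials. What allows us to treat every polynomial is Proposition 2.1, which to our knowledge is new.

**1.3. Tools from approximation theory.** Let $F$ be holomorphic on a polydisc, with $|F|\le1$. By Cauchy's estimate on lines through the center, its homogeneous part of degree $i$ is bounded by $\lambda^i$ on the polydisc dilated by the factor $\lambda$. On the dilated polydisc, the Taylor polynomial $F^{[\ell]}$ of degree less than $\ell$ therefore satisfies

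$$|F-F^{[\ell]}|\le2\lambda^\ell\ \text{ if }\lambda\le\tfrac12,\qquad|F^{[\ell]}|\le\ell\lambda^\ell\ \text{ if }\lambda\ge1.\tag{1.4}$$

Next let $F$ be a vector of polynomials of degree at most $r$. Bernstein's growth inequality, applied in each variable, gives for $\zeta\in\mathbb C^n$

$$|F(\zeta)|\le e^{r(\eta_1+\dots+\eta_n)}\|F\|_Q,\qquad\cosh\eta_i=|\zeta_i|+|1-\zeta_i|,\quad\eta_i\ge0.\tag{1.5}$$

In particular, if $|F|\le1$ on a fixed real box, then $F$ and its derivatives of fixed order are at most $e^{Cr}$ on any fixed bounded subset of $\mathbb C^n$. We also need a local form of (1.5). For $u\in Q$,

$$|F(\zeta)|\le e^{4nr\delta}\|F\|_Q\quad\text{if }|\zeta_i-u_i|\le\delta\sqrt{u_i(1-u_i)}+\delta^2\text{ for all }i.\tag{1.6}$$

Indeed, for $w=\zeta_i-u_i$ we have $|\zeta_i|-u_i-\operatorname{Re}w\le\min\{|w|^2/(2u_i),2|w|\}\le4\delta^2$, as one sees by comparing $u_i$ with $\delta^2$. Adding the same estimate for $1-\zeta_i$ gives $\cosh\eta_i\le1+8\delta^2$, so $\eta_i\le4\delta$.

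**THEOREM 1.7** (Pawłucki and Pleśniak [17]). *Let $S$ be a compact semi-algebraic set that is the closure of its interior. There are $C,\mu$ such that $\|\partial_iF\|_S\le Cr^\mu\|F\|_S$ for all polynomials $F$ of degree at most $r$ and all $i$.*

This extends to vectors of polynomials by taking inner products with unit vectors. The next lemma is a form of [11, Corollary 9].

**LEMMA 1.8.** *If $\deg v\le d$ and $\|v\|_Q\le1$, then $(2d+2)^n+v\in M_{2d}(x_1-x_1^2,\dots,x_n-x_n^2)$. Written in the form (1.3), the certificate has $|F_j|\le e^{Cd}$ on any fixed bounded subset of $\mathbb C^n$.*

**Proof.** Expand $v$ in the products $T_\beta=\prod_iT_{\beta_i}(y_i)$ of Chebyshev polynomials in $y_i=2x_i-1$. There are at most $(d+1)^n$ coefficients, each of absolute value at most $2^n$. Now use

$$1\pm T_\beta=\tfrac12(1\pm T_\beta)^2+\tfrac12\sum_{i=1}^n(1-y_i^2)\,U_{\beta_i-1}(y_i)^2\prod_{l<i}T_{\beta_l}(y_l)^2,$$

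where $U_l$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. $\square$

**2. Local certificates.** We show that a local certificate exists as soon as one exists up to a sufficiently high order. For a bounded number of squares this would follow from Artin approximation. However, from three variables on there is no bound on the number of squares needed to represent a power series [8]. Our argument instead identifies the ideals from which the squares can be taken, in the spirit of facial reduction.

**PROPOSITION 2.1.** *Let $R$ be a real closed field, and let $A=R[[x_1,\dots,x_n]]$, with maximal ideal $\mathfrak m$. Let $g_0,\dots,g_s\in A$, and let $M$ consist of the elements $\sum_j\sigma_jg_j$, where each $\sigma_j$ is a finite sum of squares in $A$. Then*

$$M=\bigcap_{k\ge1}(M+\mathfrak m^k).$$

**Proof.** Let $f$ belong to the intersection, and define

$$I_{j,k}:=\{h\in A\mid f-cg_jh^2\in M+\mathfrak m^k\text{ for some }c\in R,\ c>0\}.$$

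We claim that $I_{j,k}$ is an ideal. It contains $0$, and an admissible constant $c$ can always be decreased. If $h,h'\in I_{j,k}$ with a common constant $c$, then

$$f-\tfrac c4g_j(h+h')^2=\tfrac12(f-cg_jh^2)+\tfrac12(f-cg_jh'^2)+\tfrac c4g_j(h-h')^2,$$

so $h+h'\in I_{j,k}$. For $a\in A$ put $b=1+a(0)^2$. The series $b-a^2$ has constant term $1$, so it is a square. The identity

$$f-\tfrac cbg_j(ah)^2=(f-cg_jh^2)+\tfrac cbg_j(b-a^2)h^2$$

then shows that $ah\in I_{j,k}$.

These ideals decrease with $k$. Let $I_j:=\bigcap_kI_{j,k}$, let $H_j$ be a finite vector of generators of $I_j$, and consider the ideal

$$J:=g_0I_0^2+\dots+g_sI_s^2.$$

Fix $l\ge1$. Since $A$ is a complete Noetherian local ring, Chevalley's theorem [22, Chapter VIII, Theorem 13] gives $k\ge l$ such that $I_{j,k}\subseteq I_j+\mathfrak m^l$ for all $j$. Each entry of $H_j$ lies in $I_{j,k}$. Averaging the corresponding relations, we obtain $c>0$ and finite vectors $F_j$ with

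$$f\equiv c\sum_jg_j\,H_j\cdot H_j+\sum_jg_j\,F_j\cdot F_j\pmod{\mathfrak m^k}.$$

This congruence shows that every entry of $F_j$ lies in $I_{j,k}$. Hence $F_j\equiv V_j\pmod{\mathfrak m^l}$ for a vector $V_j$ with entries in $I_j$, and

$$w:=f-c\sum_jg_j\,H_j\cdot H_j-\sum_jg_j\,V_j\cdot V_j\in\mathfrak m^l.\tag{2.1}$$

In particular $f\in J+\mathfrak m^l$. As $l$ was arbitrary, Krull's intersection theorem gives $f\in J$, and so $w\in J\cap\mathfrak m^l$.

By the Artin–Rees lemma we may choose $l$ so large that $J\cap\mathfrak m^l\subseteq\mathfrak mJ$. Then $w=\sum_jg_jH_j^TB_jH_j$ for symmetric matrices $B_j$ with entries in $\mathfrak m$. The binomial series gives symmetric matrices $D_j$ over $A$ with $D_j^2=c\,\mathrm{Id}+B_j$. By (2.1),

$$f=\sum_jg_j\big((D_jH_j)\cdot(D_jH_j)+V_j\cdot V_j\big)\in M.\qquad\square$$

To make this uniform we use the following result.

**THEOREM 2.2** (Artin [1, Theorem 6.1]). *Given $n,\nu,d$, there is an integer $\beta$ with the following property. Let $K$ be any field, and let $P\in K[x_1,\dots,x_n,y_1,\dots,y_\nu]$ have degree at most $d$. If $P(x,y(x))\equiv0\pmod{(x)^\beta}$ has a polynomial solution, then $P(x,y(x))=0$ has a solution in algebraic power series over $K$.*

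**THEOREM 2.3.** *Given $n,s,m$, there is an integer $k$ with the following property. If $f,g_1,\dots,g_s\in\mathbb R[x]$ have degree at most $m$, $z\in\mathbb R^n$, and $f\in M(g)+\mathfrak m_z^k$, then $f$ has a local certificate at $z$ consisting of convergent series.*

**Proof.** We may take $z=0$. Regard the coefficients of $f,g_1,\dots,g_s$ as a vector $a$ over an arbitrary real closed field.

Let $\phi_k(a)$ be the statement that (1.3) can be solved modulo $(x)^k$. It is a first-order formula, since it asks for positive semidefinite Gram matrices indexed by the monomials of degree less than $k$.

Let $\psi_\nu(a)$ be the statement that (1.3) can be solved modulo $(x)^\beta$ with vectors $F_j$ of length $\nu$, where $\beta$ is the integer that Theorem 2.2 assigns to this equation. This too is a first-order formula.

By Proposition 2.1, no vector over a real closed field satisfies all the $\phi_k$ and none of the $\psi_\nu$. By the compactness theorem of first-order logic, there are $k$ and $\nu$ such that $\phi_k$ implies one of $\psi_1,\dots,\psi_\nu$ in every real closed field. Over $\mathbb R$, Theorem 2.2 then gives a certificate in algebraic power series, and such series converge. $\square$

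**3. The gap between polynomial and exponential rates.** In Sections 3 and 4 the module $M(g)$ is Archimedean. After an affine change of variables, which does not affect the errors, we assume that

$$x_i-x_i^2\in M(g)\qquad(i=1,\dots,n).\tag{3.1}$$

**3.1. Gluing local certificates.** A *holomorphic certificate* for $f$ on an open set $U\subseteq\mathbb C^n$ is an identity (1.3) in which the $F_j$ are holomorphic on $U$ and real at real points. Its *size* is $\max_j\|F_j\|_U$.

Near a real point $y\notin S$ some $g_j$ is negative. On a neighborhood of $y$ that does not depend on $f$, every $f$ then has the certificate

$$f=\Big(\frac{f+1}2\Big)^2+g_j\Big(\frac{f-1}{2\sqrt{-g_j}}\Big)^2.\tag{3.2}$$

The Bernstein operator of [10] averages the values of $f$. We average truncated local certificates instead, and use Landau's kernel because it is a square.

**PROPOSITION 3.1.** *Fix finitely many open subsets of $\mathbb C^n$ covering $[-1,2]^n$. There is $C$ such that the following holds for all large $d$. If $f\in\mathbb R[x]$ has degree at most $d$, and has a holomorphic certificate of size at most $e^d$ on each of these sets, then $f+e^{-d}\in M_{Cd}(g)$.*

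**Proof.** Choose $\rho\in(0,1]$ such that the polydisc of radius $\rho$ around any point of $[-1,2]^n$ lies in one of the sets. Divide $[-1,2]^n$ into finitely many cubes $P$ of side at most $\rho/4$, with centers $y_P$.

In a certificate valid around $y_P$, replace each $F_j$ by its Taylor polynomial $F_j^{[6d]}$ at $y_P$. This gives a polynomial $w_P\in M_{Cd}(g)$. By (1.4) and $2^6>e^4$, we have for $x\in Q$

$$|f(x)-w_P(x)|\le Ce^{-2d}\quad\text{if }\|x-y_P\|_\infty\le\rho/2,\tag{3.3}$$

and $|f(x)|+|w_P(x)|\le e^{C_1d}$ in all cases, for a constant $C_1$.

Let $\Lambda(u)$ be the multiple of $\prod_i(1-u_i^2/4)^{2Ld}$ with integral $1$ over $[-2,2]^n$, and let $\tau$ be its integral over $[-2,2]^n\setminus[-\rho/4,\rho/4]^n$. Comparing values at $|u_i|\ge\rho/4$ and at $|u_i|\le\rho/8$ gives $\tau\le C\theta^{Ld}$, where $C$ and $\theta<1$ depend only on $n$ and $\rho$. Fix the integer $L$ so that $\tau\le e^{-(C_1+2)d}$.

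Each $W_P(x):=\int_P\Lambda(x-y)\,dy$ is a sum of squares, so $w:=\sum_PW_Pw_P\in M_{Cd}(g)$. For $x\in Q$, the sum of all $W_P(x)$ lies in $[1-\tau,1]$, and the cubes not covered by (3.3) contribute at most $\tau$ to it. Hence $\|f-w\|_Q\le Ce^{-2d}$.

Lemma 1.8 and (3.1) now give $f-w+Cd^ne^{-2d}\in M_{Cd}(g)$. Adding $w$ proves the claim for large $d$. $\square$

**3.2. Lower bounds.** We now assume in addition that $S$ is the closure of its interior.

**LEMMA 3.2.** *There is $\kappa$, depending only on $g$, with the following property. Fix a polynomial $f$. If $f+\eta=\sum_jg_jF_j\cdot F_j$ with $0\le\eta\le1$ and real polynomial vectors $F_j$ of degree at most $r$, then $\|F_j\|_S\le Cr^\kappa$.*

**Proof.** The terms of the sum are nonnegative on $S$, so $\|g_jF_j\|_S\le C$. It thus suffices to show, for each fixed polynomial $h\neq0$, that $\|F\|_S\le Cr^{\kappa}\|hF\|_S$ for some $\kappa$ and all $F$ of degree at most $r$.

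This is clear for constant $h$. Otherwise choose $i$ with $\partial_ih\ne0$. From

$$(\partial_ih)\,F\cdot F=\partial_i(hF\cdot F)-2hF\cdot\partial_iF$$

and Theorem 1.7 we get $\|(\partial_ih)F\|_S^2\le Cr^\mu\|hF\|_S\|F\|_S$. Induction on $\deg h$ finishes the proof. $\square$

**PROPOSITION 3.3.** *Given $g$, $k$ and $m$, there is $N$ with the following property. If $\deg p\le m$, $z\in S$ and $p-p_{\min,S}\notin M(g)+\mathfrak m_z^k$, then $\varepsilon_r(p)>r^{-N}$ for all large $r$.*

**Proof.** Put $f=p-p_{\min,S}$, and let $X$ be the vector of monomials in $x-z$ of degree less than $k$. For $t>0$, let $\Delta(t)$ be the smallest Euclidean norm of the vector of Taylor coefficients of order less than $k$ at $z$ of

$$f-\sum_jg_jX^TG_jX,$$

where the $G_j$ range over the positive semidefinite matrices of trace at most $t$. The minimum is attained, so $\Delta(t)>0$ by assumption. Also $\Delta$ is bounded.

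The function $\Delta$ is semi-algebraic jointly in $(f,z,t)$. For fixed $(f,z)$ its graph therefore lies in the zero set of a nonzero polynomial $P(t,y)$, whose degree is at most a number $L$ depending only on $g,k,m$. Dividing by a power of $y$, we may assume that $P(t,0)$ is not identically zero. For large $t$ we obtain

$$c\le|P(t,0)|=|P(t,0)-P(t,\Delta(t))|\le Ct^L\Delta(t).\tag{3.4}$$

Now let $\varepsilon_r(p)<\eta\le1$, and write $f+\eta=\sum_jg_jF_j\cdot F_j$ with $\deg F_j\le r$. Let $G_j$ be the Gram matrix of the Taylor coefficients of $F_j$ at $z$ of order less than $k$. By Lemma 3.2 and Theorem 1.7, its trace is at most $r^{\kappa'}$ for large $r$, where $\kappa'=2\kappa+2\mu k+1$.

For these matrices, $f-\sum_jg_jX^TG_jX\equiv-\eta$ modulo $\mathfrak m_z^k$. Hence $\eta\ge\Delta(r^{\kappa'})\ge cr^{-\kappa'L}$ by (3.4). Any $N>\kappa'L$ will do. $\square$

**Proof of Theorem 1.4.** Take $k$ from Theorem 2.3, for a common bound on $m$ and the degrees of the $g_j$. Take $N$ from Proposition 3.3.

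Clearly (i) implies (ii), and Proposition 3.3 shows that (ii) implies (iii). Conditions (iii) and (iv) are equivalent, by Theorem 2.3 and by truncation.

Assume (iii), and put $f=p-p_{\min,S}$. Then $f$ has a holomorphic certificate of finite size near every real point. At a minimizer it comes from Theorem 2.3, at the other points of $S$ from $f=(\sqrt f)^2$, and outside $S$ from (3.2). Finitely many of these neighborhoods cover $[-1,2]^n$. Proposition 3.1 gives $\varepsilon_{Cd}(p)\le e^{-d}$ for all large $d$, which implies (i). $\square$

**4. The exponent of a polynomial rate.** In this section $g$ is regular, and the $q_i$ are scaled so that $q_i\le1$ on $S$. For $z\in S$ and $\delta>0$ define the cell

$$S(z,\delta):=\big\{x\in S\ \big|\ \|x-z\|_\infty\le\delta,\ \ |\sqrt{q_i(x)}-\sqrt{q_i(z)}|\le\delta\text{ for all }i\big\}.$$

It contains all points of $S$ within distance $c\delta^2$ of $z$. For $f=p-p_{\min,S}$ and a fixed degree $d$, put

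$$E_d(\delta):=\sup_{z\in S}\ \inf_{w\in M_d(g)}\|f-w\|_{S(z,\delta)}.$$

This is a semi-algebraic function of $\delta$. So either it vanishes for small $\delta$, and we set $\alpha_d=\infty$, or $E_d(\delta)\sim c\delta^{\alpha_d}$ as $\delta\to0$ for a rational number $\alpha_d$. The sequence $(\alpha_d)$ is nondecreasing, and the choice $w=f(z)$ shows that $\alpha_d\ge1$.

**4.1. Charts.** We first transfer the tools of Section 1.3 from $Q$ to $S$.

Let $y\in S$. Complete the $q_i$ that vanish at $y$ to local coordinates by linear forms $\ell_i(x-y)$. Let $\Phi$ be the polynomial map with components $\lambda q_i$ and $\frac12+\lambda\ell_i(x-y)$. For a large fixed $\lambda$, it has a bounded holomorphic local inverse $\Psi$ on the polydisc $\{\|u\|_\infty<2\}$, and $\Psi(Q)\subseteq S$. We call

$$U:=\Psi\big(\{u\in\mathbb C^n\mid\|u-\Phi(y)\|_\infty<\tfrac14\}\big)$$

a *chart*, and fix finitely many charts covering $S$. For small $\delta$, each cell lies in a chart and contains a ball of radius $c\delta^2$.

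**LEMMA 4.1.** *For each chart and each real polynomial vector $F$ of degree at most $r$, there is a real polynomial vector $\tilde F$ of degree at most $Cr$ with*

$$\|\tilde F\|_Q\le2\|F\|_S,\qquad\|F-\tilde F\circ\Phi\|_U\le e^{-r}\|F\|_S.$$

**Proof.** Since $S$ contains a box, (1.5) gives $|F\circ\Psi|\le e^{Cr}\|F\|_S$. By (1.4), a Taylor polynomial $\tilde F$ of $F\circ\Psi$ of degree $O(r)$ approximates it within $e^{-r}\|F\|_S$ on the closed unit polydisc. That polydisc contains $Q$ and $\Phi(U)$. $\square$

**LEMMA 4.2.** *There is $C$ such that, for large $d$, every $v\in\mathbb R[x]$ with $\deg v\le d$ and $\|v\|_S\le1$ satisfies $Cd^n+v\in M_{Cd}(g)$.*

**Proof.** On a chart, apply Lemma 1.8 to $\tilde v/2$ and substitute $\Phi$. Each $\Phi_i-\Phi_i^2$ is either the square of a bounded holomorphic function on $U$, or such a square times one of the $q_i\in M(g)$. Moreover $1+v-\tilde v\circ\Phi$ has a bounded holomorphic square root on $U$.

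Hence $Cd^n+v$ has a holomorphic certificate of size at most $e^{Cd}$ on each chart. Near points outside $S$ use (3.2). The claim follows from Proposition 3.1, with $d$ replaced by $Cd$. $\square$

**4.2. A local formula for the exponent.** The next result, together with Theorem 1.4, proves Theorem 1.5.

**THEOREM 4.3.** *If $g$ is regular, then for every polynomial $p$*

$$\lim_{r\to\infty}\frac{\log(1/\varepsilon_r(p))}{\log r}=\sup_d\alpha_d,$$

*where both sides may be infinite.*

**Proof.** *The lower limit is at least $\alpha_d$.* Fix $d$, numbers $0<a<a'<\alpha_d$, and $\tau\in(0,1)$. Let $\delta=\pi/K$ for a large integer $K$.

On a given cell, choose $w\in M_d(g)$ with $|f-w|\le\delta^{a'}$. Let $b_\nu(u)$ be the Taylor polynomial of $\sqrt{1+u}$ of degree less than $\nu$, and put

$$w':=w+\delta^a\,b_\nu\big((f-w)/\delta^a\big)^2.$$

Fix $\nu$ with $(a'-a)\nu>2n$. Then $w'\in M_{d'}(g)$ for some $d'$ independent of the cell and of $\delta$, and

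$$|f+\delta^a-w'|\le\delta^{a+2n}\ \text{ on the cell},\qquad\|w'\|_S\le C\delta^{-2d'}.\tag{4.1}$$

The second estimate holds because $w'$ is bounded on a ball of radius $c\delta^2$.

We glue these polynomials as follows. Choose an even smooth function $\chi$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(u-l)^2=1$. For $0\le l\le K$, the function $\chi(K\theta/\pi-l)$ on $[0,\pi]$ has a smooth, even, $2\pi$-periodic extension, whose derivative of order $i$ is $O(K^i)$. Truncate its cosine series at degree $D=\lceil K^{1+\tau}\rceil$. This gives a polynomial in $\sin^2(\theta/2)$ that approximates it within $O(K^{-b})$ for every fixed $b$, uniformly in $l$.

On $S$, write each of the $n+t$ functions $x_i,q_i$ as $\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and take products. We obtain functions $\chi_l$ on $S$, indexed by $l\in\{0,\dots,K\}^{n+t}$, and polynomials $P_l$ of degree at most $CD$, such that

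$$\sum_l\chi_l^2=1,\qquad\|\chi_l^2-P_l^2\|_S=O(K^{-b})\quad\text{for every }b.$$

On the support of $\chi_l$, each angle varies by at most $2\delta$. This support, if nonempty, therefore lies in a cell $S(z_l,\delta)$, and we let $w_l$ satisfy (4.1) on that cell. If the support is empty, put $w_l=0$.

Then $w^*:=\sum_lP_l^2w_l$ belongs to $M_{CD}(g)$. For large $K$ we have on $S$

$$|f+\delta^a-w^*|\le\sum_l\chi_l^2\,|f+\delta^a-w_l|+\sum_l|\chi_l^2-P_l^2|\,|w_l|\le2\delta^{a+2n}.$$

Lemma 4.2 gives $\varepsilon_{CD}(p)\le\delta^a+CD^n\delta^{a+2n}\le CK^{-a}$. As $\varepsilon_r(p)$ is monotone in $r$, the lower limit is at least $a/(1+\tau)$. Now let $a\to\alpha_d$ and $\tau\to0$.

*The upper limit is at most $\sup_d\alpha_d$.* Suppose that $a>0$ and $\varepsilon_r(p)<r^{-a}$ for infinitely many $r$. For such $r$ write $f+r^{-a}=\sum_jg_jF_j\cdot F_j$ with $\deg F_j\le r$. By Lemma 3.2, $\|F_j\|_S\le Cr^\kappa$.

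Fix $\tau>0$ and put $\delta=r^{-1-\tau}$. Given $z\in S$, take a chart containing $S(z,\delta)$, and put $u=\Phi(z)$. By (1.6), the polynomials $\tilde F_j$ of Lemma 4.1 are bounded by $Cr^\kappa$ on the polydisc with center $u$ and radii

$$\rho_i=r^{-1}\sqrt{u_i(1-u_i)}+r^{-2}.$$

Let $x\in S(z,\delta)$. For an affine component of $\Phi$ we have $u_i\in(\frac14,\frac34)$ and $|\Phi_i(x)-u_i|\le C\delta$. For the other components we have $u_i\in[0,\frac14)$ and $|\Phi_i(x)-u_i|\le C(\delta\sqrt{u_i}+\delta^2)$. In both cases $|\Phi_i(x)-u_i|\le Cr^{-\tau}\rho_i$.

Let $V_j:=\tilde F_j^{[\nu]}\circ\Phi$, where the Taylor polynomial is taken at $u$ and $\tau\nu\ge a+2\kappa$. By (1.4) and Lemma 4.1, $|F_j-V_j|\le Cr^{\kappa-\tau\nu}$ on the cell. Hence $\sum_jg_jV_j\cdot V_j$ approximates $f$ within $Cr^{-a}$ there. This polynomial lies in $M_d(g)$ for some $d$ independent of $r$ and $z$.

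Thus $E_d(\delta)\le C\delta^{a/(1+\tau)}$ along a sequence $\delta\to0$, which gives $\alpha_d\ge a/(1+\tau)$. Since $\tau$ was arbitrary, $\sup_d\alpha_d\ge a$. $\square$

**5. Results for the hypercube.** We now prove Theorem 1.6.

**5.1. Quadratic polynomials.** Let $p=x^TAx+b^Tx+c$ with $A$ symmetric. For a minimizer $z\in Q$, put $I=\{i\mid\partial_ip(z)=0\}$, and let $A_z$ be the principal submatrix of $A$ indexed by $I$. Set $s_i=1$ if $z_i=0$, $s_i=-1$ if $z_i=1$, and $s_i=0$ otherwise.

**THEOREM 5.1.** *For quadratic $p$, the error on $Q$ decays at least exponentially if and only if the following condition holds at every minimizer $z$.*

- (i) *For the Putinar hierarchy: $A_z$ is positive semidefinite.*
- (ii) *For the Schmüdgen hierarchy: $A_z-(s_is_jB_{ij})_{i,j\in I}$ is positive semidefinite for some symmetric matrix $B$ with nonnegative entries.*

*Otherwise $\alpha(p)=4$.*

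**Proof.** Fix a minimizer $z$, and reflect coordinates so that no $z_i$ equals $1$. With $y=x-z$,

$$p-p_{\min,Q}=y_I^TA_zy_I+\sum_{i\notin I}x_ia_i(x),$$

where the $a_i$ are affine and $a_i(z)>0$. A power series with positive constant term is a square. So the stated condition gives a local certificate at $z$, and Theorem 1.4 applies.

Conversely, suppose that $\alpha_d>4$ for some $d$. Restrict to the points $x=z+c\delta^2v$, with $v\in[0,1]^I$ and the other coordinates of $v$ zero. They lie in $S(z,\delta)$ for small $c$ and $\delta$.

On this set each $g_j$ either vanishes or equals $c_j(\delta)(1+O(\delta^2))v^J$, where $c_j(\delta)>0$, $v^J=\prod_{i\in J}v_i$, and $J\subseteq\{i\in I\mid z_i=0\}$. For the Putinar hierarchy $|J|\le1$. All terms of a certificate are nonnegative here, so dropping the factors $1+O(\delta^2)$ causes only a relative error $O(\delta^2)$.

After division by $c^2\delta^4$, we see that $v^TA_zv$ is a uniform limit on $[0,1]^I$ of elements of the degree $d$ truncated module generated by these $v^J$. That cone is closed, so $v^TA_zv=\sum_Jv^J\sigma_J$ with sums of squares $\sigma_J$.

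The lowest homogeneous parts of the summands are nonnegative on the positive orthant and cannot cancel. Every summand therefore has order at least two, and those with $|J|=1$ have odd order. Comparing parts of degree two gives the stated condition.

Thus $\alpha(p)\le4$ if the condition fails, and Theorem 1.2 gives equality. $\square$

**5.2. Polynomials of higher degree.** The remaining parts of Theorem 1.6 follow from three constructions.

**Proof of Theorem 1.6 (ii).** Write $\alpha=4+a/b$, with integers $b\ge1$ and $a\ge0$, where $a$ is even. Let $G$ be a positive definite quartic form in four variables that is not a sum of squares. One obtains such a form by adding a small multiple of $|y|^4$ to the form of Choi and Lam [9]. Put

$$y(x)=(x_1-\tfrac12,\ x_2-\tfrac12,\ x_3-\tfrac12,\ x_4^b),\qquad p=x_4^a\,G(y(x)).$$

Then $p_{\min,Q}=0$ and $p\le C|y|^\alpha$ on $Q$.

Fix $\tau\in(0,1)$. If $|y(z)|\le\delta^{1-\tau}$, then $p\le C\delta^{(1-\tau)\alpha}$ on $S(z,\delta)$, and we approximate $p$ by $0$. Otherwise $u(x):=G(y(x))/G(y(z))-1$ is $O(\delta^\tau)$ on the cell, and the square $x_4^aG(y(z))b_\nu(u)^2$ approximates $p$ within $C\delta^{\tau\nu}$. Hence $\sup_d\alpha_d\ge\alpha$.

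Suppose that $\alpha_d>\alpha$ for some $d$. Consider the cell with center $z=(\frac12,\frac12,\frac12,\delta^{1/b})$. It contains the points $z+(\delta v,0)$ with $v\in[-1,1]^3$. There $p=\delta^\alpha G(v,1)$, and each $g_j$ equals $c_j(\delta)(1+O(\delta))$ with $c_j(\delta)>0$.

As in the previous proof, $G(v,1)$ is then a limit of sums of squares of degree at most $d$. So it is a sum of squares, and so is $G$, a contradiction. Theorem 4.3 gives $\alpha(p)=\alpha$. $\square$

The next example fails to have a global certificate because of a point outside $Q$. Benoist [5] uses related obstructions at non-real points.

**Proof of Theorem 1.6 (iii).** Put

$$\ell_1=3x_1-1,\qquad\ell_2=3x_2-1,\qquad\ell_3=1+x_3-\ell_1-\ell_2.$$

These are affine coordinates centered at $o=(\frac13,\frac13,-1)$. Let $h_i=\ell_j\ell_k$ for $\{i,j,k\}=\{1,2,3\}$, and

$$p_0:=h_1^2+h_2^2+h_3^2+\ell_1\ell_2\ell_3.$$

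Since $h_jh_k=\ell_i\cdot\ell_1\ell_2\ell_3$, we have

$$(1+x_3)\,p_0=(x_3+\tfrac12)(h_1^2+h_2^2+h_3^2)+\tfrac12(h_1+h_2+h_3)^2.\tag{5.1}$$

So $p_0$ is a sum of squares of analytic functions near $Q$. It vanishes on the three lines $\{\ell_j=\ell_k=0\}$, each of which meets the interior of $Q$. Its minimum is thus $0$, and Theorem 1.4 gives the upper bound.

For the lower bound, let $p_0+\eta=\sum_jg_jF_j\cdot F_j$ with $\deg F_j\le r$ and $\eta\le1$. The $g_j$ are positive in the interior of $Q$. Hence $|F_j|\le C$ on a fixed box, and $|F_j|\le C\sqrt\eta$ on a fixed segment of each of the three lines.

By (1.5), the derivatives of $F_j$ at $o$ of order at most three are bounded by $e^{Cr}$. The three lines pass through $o$ in independent directions, so (1.5) on these lines bounds the derivatives of order at most one by $e^{Cr}\sqrt\eta$. By the Leibniz rule, all third derivatives of $p_0$ at $o$ are at most $e^{Cr}\sqrt\eta$. One of them is nonzero, because of the term $\ell_1\ell_2\ell_3$. Therefore $\eta\ge e^{-Cr}$. $\square$

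**Proof of Theorem 1.6 (iv).** Put

$$\varphi=x_1x_2+36(x_1^4+x_2^4),\qquad\psi=x_3+\varphi,\qquad p=\psi^2p_0.$$

Then $p_{\min,Q}=0$ and $\psi(o)=0$.

Suppose that $\varepsilon_r(p)=0$. As $M_r(g)$ is closed, $p=\sum_{j=0}^3\sigma_jg_j$ with sums of squares $\sigma_j$. We use a parity argument of the kind employed by Jacobi and Prestel [12]. Substitute $x_3=-\varphi$, and order the monomials in $x_1,x_2$ by degree and then lexicographically.

The smallest monomials of $g_0,\dots,g_3$ become $1,x_1,x_2,x_1x_2$, while that of a nonzero sum of squares has even exponents. The four terms cannot cancel, so each $\sigma_j$ vanishes on the surface $\psi=0$. Then $\psi$ divides every polynomial being squared. This gives $p_0\in M(g)$, contrary to part (iii).

It remains to bound the error. A univariate polynomial of degree at most $2l$ that is nonnegative on $[0,1]$ lies in $M_{2l}(x-x^2)$, by the Markov–Lukács theorem. Multiplying (5.1) by $\psi^2(1-x_3)(1+x_3^2+\dots+x_3^{2l-2})$ therefore gives

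$$(1-x_3^{2l})\,p\in M_{2l+C}(g).\tag{5.2}$$

Fix $\eta\in(0,1)$. Since $\psi(o)=0$, we can write $\psi^2=\sum_ic_i\ell_i$ with polynomials $c_i$. Put $\omega=((1-x_3)/2)^\nu$, and define the polynomials

$$a_i=\psi^2\,\frac{1-\omega}{1+x_3}+\omega c_i.$$

They satisfy $\sum_ia_i\ell_i=\psi^2$. With $\{i,j,k\}=\{1,2,3\}$ in each term, it follows that

$$p=\sum_i\frac{a_i}2(h_j+h_k)^2+\sum_i\Big(\psi^2-\frac{a_j+a_k}2\Big)h_i^2.$$

As $\nu\to\infty$, each $a_i$ tends to $\psi^2/(1+x_3)$ uniformly on $Q$. So for large $\nu$, all six coefficients are positive on $Q\cap\{x_3\ge\eta\}$. Theorem 1.1, applied to this set, yields $p=w+\sigma\cdot(x_3-\eta)$ with $w\in M(g)$ and a sum of squares $\sigma$.

The polynomial $x_3^{2l}(x_3-\eta)+\eta^{2l+1}$ is nonnegative on $[0,1]$, and $C_\eta-\sigma\in M(g)$ for some constant $C_\eta$. After increasing $C_\eta$, we obtain for all $l$

$$x_3^{2l}p+C_\eta\eta^{2l+1}\in M_{2l+C_\eta}(g).$$

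Adding (5.2) gives $\limsup_r\varepsilon_r(p)^{1/r}\le\eta$. As $\eta$ was arbitrary, the proof is complete. $\square$

**6. Concluding remarks.** The implication from (iv) to (i) in Theorem 1.4 uses only the Archimedean property, so it also applies in the presence of equality constraints. The converse needs an assumption on $S$. For $g_1=-x^2$ and $p=x$, the identity $x+\eta=((x+2\eta)^2-x^2)/(4\eta)$ gives $\varepsilon_2(p)=0$, although there is no local certificate at $0$. We do not know whether intermediate rates occur when $S$ is not the closure of its interior.

The integer $k$ in Theorem 1.4 comes from a compactness argument, and we have no explicit bounds for $k$ or $N$. Such bounds for the hypercube would be of interest.

Finally, for each of the two hierarchies, the exponents occurring on hypercubes lie in $[4,\infty)$ and include all rational numbers in that interval. Theorem 4.3 presents every exponent as the limit of a nondecreasing sequence of rational numbers. Whether $\alpha(p)$ is always rational remains open.
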